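\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\done{\hfill{\small$\blacksquare$}}

\begin{document}

\title{\LARGE\bf Consensus of Lagrangian Systems With Bounded Inertia and Potential Under Limits on All Torque Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which limits on the time derivatives of the torque are compatible with global control of fully actuated Lagrangian systems. The inertia and potential energy are assumed bounded together with their first three derivatives, as for robots with revolute joints. Let $b_r$ be the limit on the $r$-th derivative of the torque, and let $b_0$ exceed the bound on gravity. For unknown models with known bounds, bounded time-varying delays, and uniformly jointly connected switching digraphs, we show that consensus from all initial states is achievable if and only if $(b_r)$ satisfies the Denjoy--Carleman condition of non-quasianalyticity. In particular, finitely many derivative limits may be arbitrarily small. The controller is hybrid, uses only noise-free position measurements, and has a decreasing consensus gain. With limits up to order $\ell$, it brakes a system from a large speed $v$ in time $O(v^{\ell+1})$. For two or more degrees of freedom, there is a system on which no torque achieves a better order. For a known model and finitely many limits, we also obtain global tracking of every strictly feasible trajectory that has bounded position and velocity and is known in advance.
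\end{abstract}

\section{Introduction}

Consensus of uncertain Lagrangian systems has been established under communication delay \cite{Nuno,APT} and under switching topologies \cite{Wang17,Abd}. Both effects feed discontinuous signals to the controller. Wang, Ren, and Cheah \cite{WRC} showed that these discontinuities need not reach the actuators: their forwardstepping approach raises the order of the reference dynamics and yields torques with any desired number of derivatives. An actuator, however, needs more than the existence of these derivatives. It can deliver a torque only if the torque, its rate, and possibly higher derivatives stay below fixed limits. In \cite{WRC} these quantities grow with the initial state. This raises the question of which limits can be prescribed without losing global convergence.

The answer is known in two special cases. If only the magnitude is limited, there are global results for regulation \cite{KSB,LKOS}, tracking \cite{AZSR}, and consensus \cite{Ren09} of Lagrangian systems. If the plant is linear, Laporte, Chaillet, and Chitour \cite{LCC} proved that finitely many derivative limits can be added to the bounded stabilization theorem of \cite{SSY}, which excludes exponentially unstable modes. Backstepping with bounded control and control rate is developed in \cite{FP} under additional structural conditions. We are not aware of a result for general Lagrangian systems that meets even one arbitrarily prescribed rate limit from all initial states.

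There are two difficulties. First, the Coriolis and centrifugal forces are quadratic in the velocity. A fast system can therefore reverse direction much sooner than a rate-limited actuator can reverse a large torque. Second, gravity makes some configurations exponentially unstable under constant torque, so that their linearizations cannot be globally stabilized with a bounded rate.

In this paper we answer the question for frictionless, fully actuated systems with bounded inertia and potential energy. Suppose that the magnitude limit exceeds the bound on gravity. Then any finite set of derivative limits can be met, from all initial states, without velocity measurement and with only a bound on the model. The same holds for consensus under the delays and topologies of \cite{WRC}. If all derivatives are limited at once, consensus is achievable exactly when the limits satisfy the Denjoy--Carleman condition (Theorem 5). We also quantify the observation in \cite{WRC} that smoother control responds more slowly. With at least two degrees of freedom, each further limited derivative multiplies the worst-case braking time by the initial speed (Theorems 1 and 2). Finally, for a known model and finitely many limits, we obtain global tracking of bounded, strictly feasible trajectories that are known in advance (Theorem 6).

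The design uses the fact that derivative limits allow two kinds of torque: fast and small, or large and slow. Short pulses, which become weaker as the speed increases, first remove the energy. A high-gain loop acting on small errors then carries the system slowly to its destination. Several ingredients are classical, namely damping control \cite{JQ}, quasi-static transfer between equilibria \cite{CT}, the uniting of local and global controllers \cite{Prieur}, decreasing gains in delayed agreement algorithms \cite{TBA}, and averaging \cite{AKN}. Non-quasianalytic functions have been used for open-loop motion planning in \cite{LMR}.

\section{Preliminaries}

\subsection{Graph Theory}

Consider $n$ systems with measurable weights $0\le w_{ij}(t)\le\bar w$ and $w_{ii}=0$. If $w_{ij}(t)>0$, then $(i,j)$ is an edge and system $i$ measures the delayed position $q_j(t-T_{ij}(t))$. A graph contains a directed spanning tree if some vertex, the root, can be reached from every other vertex.

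\emph{Assumption 1:} The delays $T_{ij}$ are measurable, nonnegative, and bounded, and the initial histories are continuous. There are $T_c,\underline w>0$ such that, for every $t\ge0$, the edges with $\int_t^{t+T_c}w_{ij}\ge\underline w$ contain a directed spanning tree.

This covers the switching topologies of \cite{WRC} and requires no dwell time. The controllers do not know these constants.

\subsection{Equations of Motion of Lagrangian Systems}

With the index $i$ omitted, each system obeys
\be\label{EL}
M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau,\qquad q\in\mathbb R^m,
\ee
where $M$ is the inertia matrix, $C$ is formed from its Christoffel symbols, and $g=\nabla U$. Fix $\Lambda\ge1$ and $0<\bar g\le\Lambda$. Let $\mathcal S$ be the class of systems (\ref{EL}) for which $M$ and $U$ are smooth, their derivatives of orders one to three are bounded in norm by $\Lambda$, and
\be
\Lambda^{-1}I_m\le M\le\Lambda I_m,\qquad |U|\le\Lambda,\qquad |g|\le\bar g .
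\ee
Every rigid serial robot with revolute joints belongs to such a class. We use three properties.

\emph{Property 1:} The energy $E=\frac12\dot q^TM\dot q+U+\Lambda$ satisfies $\dot E=\tau^T\dot q$ and $|\dot q|^2\le2\Lambda E$. In particular, a bounded torque causes no finite escape.

\emph{Property 2:} If $(q(t),\tau(t))$ solves (\ref{EL}), so does $(q(-t),\tau(-t))$.

\emph{Property 3:} Let $|\tau|\le b_0$. There is $c_0\ge1$, depending only on $m$, $\Lambda$, and $b_0$, such that, with $v=|\dot q(t')|$,
\be\label{vel}
|\dot q(t)-\dot q(t')|\le4c_0(1+v)^2|t-t'|
\ee
whenever $|t-t'|\le1/[4c_0(1+v)]$.

Indeed, (\ref{EL}) gives $|\ddot q|\le c_0(1+|\dot q|)^2$, so $1+|\dot q|$ cannot exceed $2(1+v)$ on this interval.

\subsection{Limits on the Torque and Its Derivatives}

Let $b_0\in(0,\infty)$ and $b_r\in(0,\infty]$ for $r\ge1$. A torque is \emph{admissible} if it is infinitely differentiable and
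\be\label{lim}
|\tau^{(r)}(t)|\le b_r,\qquad t\ge0,\quad r=0,1,2,\dots.
\ee
The limits are \emph{of order} $\ell\ge1$ if $b_r$ is finite exactly for $r\le\ell$. The Denjoy--Carleman condition is
\be\label{DC}
\sum_{r\ge1}\frac1{\beta_r}<\infty,\qquad \beta_r=\inf_{j\ge r}b_j^{1/j},
\ee
with $1/\infty=0$ and $1/0=\infty$. It holds for all limits of finite order. For $b_r=b_0\Omega^r(r!)^s$ with $\Omega>0$, it holds exactly when $s>1$.

\emph{Lemma 1:} (i) Suppose that (\ref{DC}) holds. There are a nondecreasing function $\alpha:(0,1]\to(0,b_0]$ and smooth nondecreasing functions $\sigma_h$, $0<h\le1$, such that $\sigma_h=0$ on $(-\infty,0]$, $\sigma_h=1$ on $[h,\infty)$, and
\be\label{step}
\alpha(h)|\sigma_h^{(r)}|\le b_r,\qquad r\ge1.
\ee
For limits of order $\ell$, one can take $\alpha(h)=\alpha(1)h^\ell$.

(ii) Suppose that (\ref{DC}) fails. Then two admissible torques that agree on a nontrivial interval agree on $[0,\infty)$.

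\emph{Proof:} Part (ii) is the Denjoy--Carleman theorem \cite[Theorem 1.3.8]{Hor}, applied on compact intervals to each component of the difference. An infinite $b_r$ is first replaced by a finite bound valid on the interval, which preserves the divergence.

For (i) we use the classical convolution construction. The numbers $a_j=2/\beta_j+2^{-j}$ are decreasing and summable, and $\prod_{j\le r}(2/a_j)\le\beta_r^r\le b_r$. Put $a_j'=\min\{a_j,\lambda\}$, where $\lambda\in(0,a_1]$ is the largest number for which $\sum_ja_j'\le h$. Let $\sigma_h$ be the distribution function of a sum of independent variables that are uniform on $[0,a_j']$. The $j$-th density is bounded by $1/a_j'$, and its derivative is a measure of total variation $2/a_j'$. Hence $\sigma_h$ is smooth and
\[
|\sigma_h^{(r)}|\le\prod_{j\le r}\frac2{a_j'}\le b_r\prod_{j\ge1}\frac{a_j}{a_j'} .
\]
Only finitely many factors of the last product differ from one. We can thus take $\alpha(h)=\min\{b_0,\prod_ja_j'/a_j\}$. For limits of order $\ell$, use $\sigma_h(t)=\sigma_1(t/h)$ instead. \done

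An \emph{increment} $u$ of duration $h$, applied at time $t'$, is the torque
\be\label{inc}
\tau(t)=\tau(t')+\sigma_h(t-t')u,\qquad t'\le t\le t'+h .
\ee
A locally finite concatenation of increments and constant pieces is admissible if each increment has $|u|\le\alpha(h)$ and all end values have norm at most $b_0$. For limits of order $\ell$ we always use $\alpha(h)=\alpha(1)h^\ell$.

\section{A Motivating Example: Braking a Single Lagrangian System}

\subsection{Limitation Imposed by the Derivative Bounds}

A point mass with speed $v$ can be stopped in time $O(v)$ under limits of any finite order. A configuration-dependent inertia changes this, even if the model is known and the torque is planned in advance.

\emph{Theorem 1:} Let $m\ge2$. There is a system (\ref{EL}) with $U=0$ and a smooth, $2\pi$-periodic inertia matrix for which the following hold under any limits of order $\ell\ge1$.

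(i) There is $c>0$ such that, for every large $v$, some initial state has kinetic energy $v^2/2$ and retains kinetic energy at least $v^2/4$ on $[0,cv^{\ell+1}]$ under every admissible torque.

(ii) For every $\bar d>0$, there are an initial state and a state-dependent disturbance torque $d$ with $|d|\le\bar d$ such that $|\dot q|\to\infty$ under every admissible torque.

\emph{Proof:} It suffices to treat $m=2$, since further coordinates can be decoupled unit masses. Write $q=(2+\theta)[\cos\varphi,\sin\varphi]^T$. On the annulus $|\theta|\le1/2$, let the kinetic energy be $\frac12\dot\theta^2+\frac14\cos^2\theta\,\dot\varphi^2$. The annulus lies inside $(-\pi,\pi)^2$, so this extends to a smooth, periodic, positive definite $M$.

On the annulus the free Hamiltonian is $H_0=\frac12p_\theta^2+p_\varphi^2/\cos^2\theta$. The free motions with $\cos(1/2)<p_\varphi/\sqrt{H_0}<1$ stay in the annulus and fill invariant tori. Their actions are
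\[
I_1=\frac1{2\pi}\oint p_\theta\,d\theta=\sqrt{2H_0}-\sqrt2\,p_\varphi,\qquad I_2=p_\varphi .
\]
Let $\phi$ be the angles given by the generating function $I_2\varphi+\int_0^\theta p_\theta\,d\theta$. This function is homogeneous of degree one in $I$, so scaling the momentum scales $I$ and fixes $\phi$. Thus $I$ ranges over an open cone, $q=Q(I,\phi)$ is homogeneous of degree zero in $I$, and the forced system has the Hamiltonian
\be\label{Ham}
\tfrac12(\omega^TI)^2-\tau(t)^TQ(I,\phi),\qquad \omega=[1,\sqrt2]^T .
\ee
For every nonzero integer vector $k$ we have $|\omega^Tk|\ge1/(|k_1|+\sqrt2|k_2|)$. By Fourier series, the equation
\be\label{hom}
\omega^T\partial_\phi\chi=R-\langle R\rangle
\ee
has a smooth solution of mean zero for every smooth $R$, and it depends smoothly on parameters. Here $\langle\cdot\rangle$ is the mean over $\phi$. Fix $I^0$ in the cone with $\omega^TI^0=1$.

(i) Start at $I=vI^0$ and let $\varepsilon=1/v$. Divide the actions by $v$ and use the time $t^\ast=vt$. The Hamiltonian becomes $H_0(I)-\varepsilon^2\tau(\varepsilon t^\ast)^TQ$. We claim that for $j=0,\dots,\ell$ and small $\varepsilon$, a canonical transformation $O(\varepsilon^2)$-close to the identity brings it, on a fixed ball about $I^0$, to the form
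\be\label{nf}
H_0(I)+\varepsilon^2F_j(I)+\varepsilon^{j+2}R_j(I,\phi).
\ee
Here $F_j$ and $R_j$ are also smooth functions of $\varepsilon$ and of the current values of $\tau,\dots,\tau^{(j)}$, which range over a compact set.

The case $j=0$ is immediate. Given (\ref{nf}) with $j<\ell$, use (\ref{hom}) to solve $(\omega^TI)\,\omega^T\partial_\phi\chi=\langle R_j\rangle-R_j$. On a smaller ball, apply the generating function $I'^T\phi+\varepsilon^{j+2}\chi(I',\phi)$. This replaces $R_j$ by $\langle R_j\rangle$, up to Taylor remainders of order $\varepsilon^{j+4}$. The time dependence of $\chi$ adds the term
\[
\varepsilon^{j+3}\sum_{r=0}^{j}\frac{\partial\chi}{\partial\tau^{(r)}}\,\tau^{(r+1)} .
\]
This gives (\ref{nf}) for $j+1$, with $F_{j+1}=F_j+\varepsilon^j\langle R_j\rangle$.

For $j=\ell$ we obtain $dI/dt^\ast=O(\varepsilon^{\ell+2})$, uniformly over admissible torques. For a small $c>0$, the actions therefore stay in a ball about $I^0$ on which $H_0\ge1/4$ as long as $t^\ast\le c\varepsilon^{-\ell-2}$. In the original time this is $t\le cv^{\ell+1}$.

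(ii) Return to (\ref{Ham}), put $v=\omega^TI$, and take $d=\lambda M\dot q/v$. Then $|d|\le\bar d$ for a small $\lambda>0$. This disturbance only rescales the momentum, so
\[
\dot I=\partial_\phi(\tau^TQ)+\lambda I/v,\qquad \dot\phi=v\omega+O(1/v).
\]
Let $\chi$ solve (\ref{hom}) componentwise with $R=Q$, and set $J=I-v^{-1}\partial_\phi(\tau^T\chi)$. While $I/v$ stays near $I^0$, the bounds on $\tau$ and $\dot\tau$ give $\dot J=\lambda J/(\omega^TJ)+O(1/v)$. Hence
\[
\frac{d}{dt}\,\omega^TJ=\lambda+O(1/v),\qquad \frac d{dt}\frac{J}{\omega^TJ}=O(1/v^2).
\]
Start at $I=v_0I^0$ with $v_0$ large. Then $\omega^TJ$ grows at rate at least $\lambda/2$, and the total change of $J/(\omega^TJ)$ is $O(1/(\lambda v_0))$. Thus $I/v$ stays near $I^0$ forever and $v\to\infty$. \done

\subsection{Braking Without Velocity Measurement}

We now attain the order in Theorem 1(i) without knowing the model. Fix $\nu\in(0,1]$ and let $\delta=\nu/(384c_0)$. Starting with $\tau=0$, repeat the following two steps.
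\begin{enumerate}
\item \emph{Observation.} From the current time $t'$, keep $\tau=0$ until the first time $t'+\eta$ at which $|q(t'+\eta)-q(t')|+\eta=\delta$. Set $\hat v=[q(t'+\eta)-q(t')]/\eta$.
\item \emph{Pulse.} If $|\hat v|\ge\nu$, apply the increment $-\alpha(\eta)\hat v/|\hat v|$ and then its negative, each of duration $\eta$.
\end{enumerate}
Braking ends as soon as one unit of time has passed without a pulse.

\emph{Theorem 2:} Suppose that (\ref{DC}) holds. For every system in $\mathcal S$ and every initial state, braking respects (\ref{lim}), never increases $E$, and ends in finite time. On its last unit interval,
\be\label{quiet}
\tau=0,\qquad |\dot q|\le2\nu,\qquad |\ddot q|+|g(q)|\le c\nu,
\ee
where $c$ depends only on $m$ and $\Lambda$. For limits of order $\ell$, the duration is at most $c'(1+|\dot q(0)|)^{\ell+1}$, where $c'$ depends only on $m$, $\Lambda$, $\nu$, and the limits.

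\emph{Proof:} The limits hold by Lemma 1. Consider one observation and let $v=|\dot q(t')|$. By construction, $\eta(1+|\hat v|)=\delta$. On $[t',t'+6\delta/(1+v)]$, Property 3 gives
\[
|\dot q(t)-\dot q(t')|\le24c_0\delta(1+v)\le(1+v)/2 .
\]
On this interval we thus have $|q(t)-q(t')|+(t-t')\ge(t-t')(1+v)/2$. It follows that $\eta\le2\delta/(1+v)$, which is equivalent to $1+v\le2(1+|\hat v|)$. Since $\hat v$ is an average of $\dot q$, we obtain
\be\label{est}
|\dot q(t)-\hat v|\le\frac\nu4(1+|\hat v|),\qquad t'\le t\le t'+3\eta .
\ee

Suppose that $|\hat v|\ge\nu$. The right side of (\ref{est}) is then at most $|\hat v|/2$. The pulse is directed along $-\hat v$, and its magnitude has integral $\alpha(\eta)\eta$. Therefore $\dot E\le0$, and the pulse lowers $E$ by at least
\be\label{drop}
\alpha(\eta)\eta|\hat v|/2\ge\alpha(\eta)\delta\nu/4 .
\ee
The energy is constant between pulses. Hence $|\dot q|\le\bar v:=\sqrt{2\Lambda E(0)}$ and $\eta\ge\delta/(1+\bar v)$ throughout. By (\ref{drop}) there are finitely many pulses, so braking ends.

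Suppose that $|\hat v|<\nu$. Then (\ref{est}) gives $|\dot q|\le2\nu$. Since $2\eta>\delta$, this bound also covers the next observation. It therefore holds on the whole last unit interval, including an unfinished observation. On that interval $\ddot q=-M^{-1}(C\dot q+g)$ varies by $O(\nu)$, and its mean has norm at most $4\nu$. This proves (\ref{quiet}).

Now let the limits have order $\ell$. An observation and its pulse last $3\eta$. By (\ref{drop}), they remove energy at a mean rate of at least $\alpha(1)\delta\nu\eta^{\ell-1}/12$. The total duration of such pairs is thus $O(E(0)(1+\bar v)^{\ell-1})=O((1+|\dot q(0)|)^{\ell+1})$. An observation without a pulse occurs only when $|\dot q|\le2$, and hence $E\le4\Lambda$. After the first one, the number of remaining pulses is bounded by a constant, and each gap lasts at most one unit of time. \done

\emph{Remark 1:} The system of Theorem 1 belongs to $\mathcal S$ for large $\Lambda$. For such $\Lambda$ and $m\ge2$, the optimal worst-case braking time therefore has exact order $v^{\ell+1}$. The pulses have size of order $v^{-\ell}$. This differs from saturated damping, which applies its largest torque at high speed.

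\section{A General Framework for Control Under Derivative Limits}

\subsection{Transport Along a Slow Reference}

After braking, the system is almost at rest at some configuration where gravity almost vanishes. We next move it along a slow Lipschitz reference $z$.

Let $x$ denote the controlled signal and $\tau_c$ the feedback torque. Until Sec. V-C, $x=q$ and $\tau_c=\tau$. Define
\be
e=x-z,\quad y=\dot x+e,\quad f=M(q)(\ddot x+2\dot x+e),
\ee
and $N=|e|+|y|+|f|$. Then $\dot x=y-e$, $\ddot x=M^{-1}f-2y+e$, and
\be\label{casc}
\begin{cases}
\dot e=-e+y-\dot z\\
\dot y=-y+M^{-1}f-\dot z\\
\dot f=\dot\tau_c+\Delta .
\end{cases}
\ee
By (\ref{EL}), $\Delta=\frac d{dt}[M(2\dot q+e)-C\dot q-g]$. Each term of $\Delta$ contains $\dot q$, $\ddot q$, or $\dot z$. Hence there is $c_1\ge1$, depending only on $m$ and $\Lambda$, such that
\be\label{hyp}
N\le1\ \Longrightarrow\ |\Delta|\le c_1(N+|\dot z|),\quad \|\dot M\|\le c_1 .
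\ee

Let $t_k=t_0+kh$, and let the subscript $k$ denote values at $t_k$. At $t_k$ we apply to $\tau_c$ the increment of duration $h$ given by
\be\label{pid}
u_k=-\kappa h\Big[\frac{x_k-2x_{k-1}+x_{k-2}}{h^2}+2\frac{x_k-x_{k-1}}h+e_k\Big]
\ee
with $\kappa=2c_1\Lambda(2\Lambda+1)$. This is an incremental PID law. It is a sampled form of $\dot\tau_c=-\kappa(\ddot x+2\dot x+e)$, in which a differentiator has been added in the manner of \cite{WRC}. For its analysis, define
\[
W_k=|e_k|+2|y_k|+\frac{|f_k|}{2c_1}+\sqrt h\,(2|u_{k-1}|+|u_{k-2}|),
\]
and let $Z_k$ be the essential supremum of $|\dot z|$ on $[t_{k-2},t_{k+1}]$.

\emph{Lemma 2:} Suppose that (\ref{casc}) and (\ref{hyp}) hold. There are $h\in(0,1/3)$, $\rho>0$, and $c_2>0$, depending only on $\Lambda$ and $c_1$, with the following property. If $W_k\le\rho$ and $Z_k\le\rho$, then, however the two preceding increments were chosen, (\ref{pid}) yields
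\begin{align}
W_{k+1}&\le(1-h/8)W_k+c_2Z_k,\label{rec}\\
|u_k|+\sup_{[t_{k-2},t_{k+1}]}N&\le c_2(W_k+Z_k).\label{out}
\end{align}

\emph{Proof:} Let $X=(e,y,f)$, $D_k=|u_{k-1}|+|u_{k-2}|$, and $R_k=h(N_k+Z_k)+D_k$. Suppose that $N_k,D_k,Z_k\le h$ and that $h$ is small. In this proof, $c$ denotes constants independent of $h$.

On $[t_{k-2},t_k]$, the total variation of $\tau_c$ is $D_k$. Gronwall's inequality, applied to (\ref{casc}) backward from $t_k$, gives $|X-X_k|\le cR_k$. In particular $N$ stays below one, so that (\ref{hyp}) remains valid. Thus $\dot x$ and $\ddot x$ differ from their values at $t_k$ by at most $cR_k$. The two quotients in (\ref{pid}) are weighted averages of $\ddot x$ and $\dot x$ over this interval. Therefore
\be\label{uk}
|u_k+\kappa hM_k^{-1}f_k|\le chR_k,\quad |u_k|\le ch(N_k+R_k).
\ee
A forward application of Gronwall's inequality now gives $|X-X_k|\le cR_k$ on $[t_k,t_{k+1}]$ as well.

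Take $\kappa h\Lambda\le1$, so that $\|I_m-\kappa hM_k^{-1}\|\le1-\kappa h/\Lambda$. Integrating (\ref{casc}) yields
\begin{align*}
|e_{k+1}|&\le(1-h)|e_k|+h|y_k|+ch(Z_k+R_k),\\
|y_{k+1}|&\le(1-h)|y_k|+h\Lambda|f_k|+ch(Z_k+R_k),\\
|f_{k+1}|&\le(1-\kappa h/\Lambda)|f_k|+c_1hN_k+ch(Z_k+R_k).
\end{align*}
Using the value of $\kappa$ and (\ref{uk}), we obtain
\[
W_{k+1}-W_k\le-\tfrac h2N_k-\sqrt hD_k+ch(\sqrt hN_k+D_k+Z_k).
\]
Fix $h$ so small that $c\sqrt h\le1/4$. Since $W_k\le2N_k+2\sqrt hD_k$, (\ref{rec}) follows. For this $h$, the quantities $W_k$ and $N_k+D_k$ are comparable. We can thus choose $\rho\le h$ such that $W_k\le\rho$ implies $N_k,D_k\le h$. The estimates above then give (\ref{out}). \done

The estimates of $u_k$ and of $N$ on $[t_{k-2},t_k]$ use only the past. They hold whether or not $u_k$ is then applied.

\subsection{The Complete Controller}

Let $0<\mu\le\alpha(h)$. The controller starts with $\tau(0)=0$ and passes through the following modes in order.
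\begin{enumerate}
\item \emph{Release.} Bring $\tau$ to zero along a straight segment, by finitely many increments of duration one and size at most $\alpha(1)$.
\item \emph{Braking.} Run the procedure of Sec. III-B, and let $t_0$ be the time at which it ends.
\item \emph{Transport.} Set $z(t_0)=q(t_0)$ and let $z$ evolve with $|\dot z|\le\nu$. At each $t_k$, $k\ge0$, apply (\ref{pid}) if
\be\label{test}
|u_k|\le\mu,\quad |\tau_k+u_k|\le b_0,\quad \sup_{[t_{k-1},t_k]}|e|\le\mu .
\ee
Otherwise return to the release mode.
\end{enumerate}
On entering transport we have $u_{-1}=u_{-2}=0$, and $z$ is regarded as constant before $t_0$. The controller uses only positions. Its torque respects (\ref{lim}) by construction.

\emph{Theorem 3:} Suppose that $b_0>\bar g$ and that (\ref{DC}) holds. There are $\mu,\nu>0$, depending only on $m$, $\Lambda$, $\bar g$, and the limits, such that the following hold for every system in $\mathcal S$, every initial state, and every reference with $|\dot z|\le\nu$.

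(i) The controller enters transport in finite time and never leaves it. For all $k\ge0$, (\ref{rec}) and (\ref{out}) hold and $W_k\le c_3\nu$, where $c_3$ is independent of $\nu$.

(ii) If a bounded disturbance torque acts during a finite time interval, the controller still remains in transport from some finite time on, and (\ref{rec}) and (\ref{out}) hold for all large $k$.

\emph{Proof:} We choose $\mu$ as in part (ii) below, and then any sufficiently small $\nu\le\min\{\mu,\rho,1\}$.

(i) By Theorem 2, braking ends with $W_0\le c\nu$. Let $c_3=\max\{c,8c_2/h\}$, and take $c_3\nu\le\rho$. Suppose that $W_k\le c_3\nu$. By (\ref{out}), $|u_k|$ and the past values of $N$ are $O(\nu)$. Also $\tau-g=M\ddot q+C\dot q=O(N)$, so $|\tau_k+u_k|\le\bar g+O(\nu)$. Thus (\ref{test}) holds for small $\nu$, and (\ref{rec}) gives $W_{k+1}\le c_3\nu$. The claim follows by induction.

(ii) The speed is bounded on finite intervals, so observations do not accumulate. If the controller enters release after the disturbance has ended, part (i) applies. Otherwise any release or braking in progress terminates, by Theorem 2, and the controller then remains in transport. On each late sampling interval, (\ref{test}) shows that $q$ varies by at most $3\mu$ and $\tau$ by at most $\mu$.

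Let $v$ be the speed at a point of such an interval. By Property 3, the velocity changes by at most $v/2$ on an adjacent subinterval of length $\min\{h/2,\,v/[8c_0(1+v)^2]\}$. Hence
\[
\frac v2\min\Big\{\frac h2,\frac v{8c_0(1+v)^2}\Big\}\le3\mu ,
\]
which gives $v=O(\sqrt\mu)$ for small $\mu$. The mean of $\ddot q$ on the interval is then $O(\sqrt\mu)$, and by (\ref{EL}) it varies by $O(\mu)$. Thus $W_k=O(\sqrt\mu)$, with constants independent of $\mu$ and $\nu$. Choose $\mu$ so that $W_k\le\rho$, and apply Lemma 2. \done

\emph{Remark 2:} Part (ii) shows that the controller recovers from disturbances of any size and finite duration. By Theorem 1(ii), no controller with bounded torque and torque rate can in general guarantee bounded motion from all initial states under persistent disturbances, however small.

\section{Applications}

\subsection{Global Regulation of an Uncertain System}

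For a constant desired position $q_d$, let the reference in the transport mode be given by
\be\label{reg}
\dot z=\nu\,\frac{q_d-z}{1+|q_d-z|}.
\ee

\emph{Theorem 4:} Suppose that $b_0>\bar g$ and that (\ref{DC}) holds. For every system in $\mathcal S$, every $q_d$, and every initial state, the controller of Sec. IV-B with (\ref{reg}) produces an admissible torque, and $q\to q_d$ and $\dot q\to0$ exponentially as $t\to\infty$.

\emph{Proof:} By (\ref{reg}), $z-q_d$ and $Z_k$ tend to zero exponentially. By Theorem 3, (\ref{rec}), and (\ref{out}), so do $W_k$ and $N$. \done

\emph{Remark 3:} The constants in this convergence depend on the initial state. The configuration $q_d$ may be unstable, as for an upright arm, and finitely many derivative limits may be arbitrarily small. The spectral restriction of the linear theory \cite{SSY,LCC} is absent because the potential is bounded, so that a system that falls gains only finite energy.

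\subsection{Consensus of Networked Lagrangian Systems}

Let each system run the controller of Sec. IV-B, with its own modes and sampling instants. In the transport mode, its reference is given by
\begin{align}
\dot z_i&=\nu\gamma(t)\frac{\zeta_i}{1+|\zeta_i|},\qquad \gamma(t)=(1+t)^{-2/3},\label{con}\\
\zeta_i&=\sum_jw_{ij}(t)\big[q_j(t-T_{ij}(t))-q_i(t)\big].\nonumber
\end{align}
No controller state is exchanged.

For the converse we allow much more. A \emph{protocol} is any deterministic rule by which $\tau_i$ on $[0,t]$ is determined by the motion of system $i$ on $[0,t]$ and by any information received from its neighbors up to time $t$. We require the closed loop to have a unique solution on each finite interval $[0,t]$. The rule may depend on $n$, $i$, the class $\mathcal S$, and the limits, but not on the actual models.

A protocol \emph{achieves constrained consensus} if the following holds for every $n$, all models in $\mathcal S$, all initial states, and all networks satisfying Assumption 1: the torques are admissible, $\dot q_i\to0$, and all $q_i$ converge to a common point $q^\ast$.

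\emph{Theorem 5:} Let $b_0>\bar g$. A protocol that achieves constrained consensus exists if and only if (\ref{DC}) holds. In that case the controller of Sec. IV-B with (\ref{con}) is such a protocol. If $b_0<\bar g$, no protocol achieves constrained consensus.

\emph{Proof:} \emph{Sufficiency.} We have $|\dot z_i|\le\nu\gamma(t)\le\nu$ whatever the neighbors do. By Theorem 3, all torques are admissible and all systems remain in transport from some finite time on. Since $\gamma$ decays polynomially, (\ref{rec}) and (\ref{out}) give
\be\label{small}
|q_i-z_i|+|\dot q_i|=O(\gamma(t)).
\ee
The delays are bounded, so $q_j(t-T_{ij})-q_i=z_j-z_i+O(\gamma)$. For all $t$ beyond some $t^\ast$, we can thus write
\be\label{lin}
\dot z_i=\sum_j\hat w_{ij}(z_j-z_i)+d_i,\qquad \hat w_{ij}=\frac{\nu\gamma w_{ij}}{1+|\zeta_i|},
\ee
where $d_i=O(\gamma^2)$ is integrable. Along the given solution, regard each coordinate of (\ref{lin}) as a linear system. Its transition matrix $\Phi(t,s)$ is row-stochastic. Hence the $z_i$ are bounded, and so are the $\zeta_i$. Consequently $\lambda\gamma w_{ij}\le\hat w_{ij}\le\gamma w_{ij}$ for some $\lambda>0$.

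Divide $[t^\ast,\infty)$ into consecutive intervals on which $\int\gamma=1$. Their lengths tend to infinity, and $\gamma$ varies by a factor of at most two on each. A late interval of length $L$ contains at least $L/(2T_c)$ disjoint windows of length $T_c$, and $\gamma\ge1/(2L)$ on it. There are at most $n^n$ rooted trees. By Assumption 1, all edges of one of them therefore satisfy
\[
\int\hat w_{ij}\ge\frac{\lambda\underline w}{4T_cn^n}
\]
on this interval. Also $\int\sum_j\hat w_{ij}\le n\bar w$. By variation of constants, the transition matrix over the interval satisfies $\Phi_{ii}\ge e^{-n\bar w}$ and $\Phi_{ij}\ge e^{-2n\bar w}\int\hat w_{ij}$. Its diagonal and tree entries are thus at least a constant $a>0$ that is independent of the interval.

We now use a standard product argument (cf. \cite{CMA}). Among $n^2$ consecutive late intervals, some vertex $o$ is the root at least $n$ times. Consider the set of rows whose entry in column $o$ of the product of the first $k$ matrices is at least $a^k$. It contains $o$ and never shrinks. Unless it is already full, it grows whenever $o$ is the root. The product of all $n^2$ matrices therefore has a column bounded below by $a^{n^2}$. It contracts the difference between the largest and smallest entries of a vector by the factor $1-a^{n^2}$.

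It follows that, for each $s$, $\Phi(t,s)$ converges as $t\to\infty$ to a matrix with identical rows. Since the $d_i$ are integrable, variation of constants and dominated convergence show that all $z_i$ tend to a common point. By (\ref{small}), constrained consensus is achieved.

\emph{Necessity of (\ref{DC}).} We use systems with $M=I_m$. For these, $q_i\to q^\ast$ and $\dot q_i\to0$ imply
\be\label{hold}
\int_t^{t+1}\tau_i\to g_i(q^\ast).
\ee
Suppose that (\ref{DC}) fails and that some protocol achieves constrained consensus. Take two systems without delay, with no edges on $[0,1)$ and both edges afterward. Fix the model and initial state of system 2. Its torque on $[0,1)$ does not depend on system 1. By Lemma 1(ii), neither does its entire torque. Hence its limit $q^\ast$ does not depend on the model or initial state of system 1.

Start system 1 at rest at a point other than $q^\ast$, and compare two models in $\mathcal S$. The first has $U=0$. The second has a small smooth potential that vanishes near the initial position and has nonzero gradient at $q^\ast$. By causality and uniqueness, the two runs agree on a short initial interval. By Lemma 1(ii), $\tau_1$ is the same in both runs for all time. Both runs converge to $q^\ast$, so (\ref{hold}) assigns two different limits to the same function. This is a contradiction.

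\emph{The case $b_0<\bar g$.} Take $M_i=I_m$ and $U_i(q)=\bar g\sin(\xi+2\pi i/n)$, where $\xi$ is the first coordinate of $q$. For every $q^\ast$, some $i$ has $|g_i(q^\ast)|\ge\bar g\cos(\pi/n)$. For large $n$ this exceeds $b_0$, which contradicts (\ref{hold}). \done

\emph{Remark 4:} The sufficiency proof also applies if one vertex is a stationary leader $q_0$ without neighbors. Taking $z_0=q_0$ then gives $q^\ast=q_0$. The comparison of two models shows, in the same way, that (\ref{DC}) is necessary for the regulation problem of Theorem 4.

\emph{Remark 5:} The controllers in \cite{WRC} provide a finite number of torque derivatives without prescribed bounds. They use a regressor and each system's own velocity. Theorem 5 bounds all derivatives at once and needs neither. It also locates the limit of smoothness: bounds $b_r=b_0\Omega^r(r!)^s$ can be met for every $s>1$, whereas analytic ($s=1$) and band-limited ($s=0$) bounds cannot. On the other hand, our controller needs a bounded potential and a known $\Lambda$, and its consensus gain decreases with time.

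\subsection{Global Tracking With a Known Model}

A desired trajectory may be fast even though its torque varies slowly. Free motion is an example. Slow transport cannot reach such a trajectory, but braking in reversed time can.

Let $q_d(t)$ be smooth and known in advance, with $q_d$ and $\dot q_d$ bounded. Let $\tau_d$ be the torque that produces it in (\ref{EL}). For limits of order $\ell$, we call $q_d$ \emph{strictly feasible} if
\be
\sup_{t\ge0}|\tau_d^{(r)}(t)|<b_r,\qquad r=0,\dots,\ell .
\ee

\emph{Theorem 6:} Consider a known system in $\mathcal S$, limits of order $\ell$ with $b_0>\bar g$, and a strictly feasible $q_d$ as above. There is a controller using only position measurement such that, from every initial state, the torque is admissible and $q-q_d\to0$ and $\dot q-\dot q_d\to0$ exponentially as $t\to\infty$.

\emph{Proof:} We first construct a nominal motion $(q_\ast,\tau_\ast)$ that starts almost at rest and joins $q_d$. Choose $\vartheta\in(0,1/2)$ with $|\tau_d^{(r)}|\le(1-2\vartheta)b_r$ for $r\le\ell$. For a time $t_b\ge0$ to be chosen, put
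\[
\tau_\ast(t)=\sigma_1\big((t-t_b)/L\big)\,\tau_d(t),\qquad t\ge t_b .
\]
By the Leibniz rule, there is $L$, independent of $t_b$, such that
\be\label{nom}
|\tau_\ast^{(r)}|\le(1-\vartheta)b_r,\qquad r=0,\dots,\ell .
\ee
Let $q_\ast$ be the solution with this torque that equals $q_d$ for $t\ge t_b+L$. By Property 1, its energy is bounded independently of $t_b$.

Using Property 2, extend $(q_\ast,\tau_\ast)$ backward from $t_b$ by braking in reversed time, with $\alpha/2$ in place of $\alpha$. This extension is computed from the model and preserves (\ref{nom}). By Theorem 2 it ends at a time $t_a$, where $t_b-t_a$ is bounded independently of $t_b$, and the nominal motion satisfies (\ref{quiet}) on $[t_a,t_a+1]$. Braking does not increase the energy, so $\dot q_\ast$ is bounded independently of both $t_b$ and $\nu$. By (\ref{EL}) and (\ref{nom}), so are $\ddot q_\ast$ and $\dddot q_\ast$.

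Next we verify that Lemma 2 applies about this motion. Let $x=q-q_\ast$, $z=0$, and $\tau=\tau_\ast+\tau_c$. With $\Psi(q,v,a)=M(q)a+C(q,v)v+g(q)$, we have
\[
f=\tau_c+\Psi(q_\ast,\dot q_\ast,\ddot q_\ast)-\Psi(q,\dot q,\ddot q_\ast)+M(q)(2\dot x+x).
\]
The first and second derivatives of $\Psi$ are bounded for bounded $v$ and $a$. Differentiation therefore gives (\ref{casc}) and (\ref{hyp}), with $c_1$ independent of $t_b$ and $\nu$. We take $c_1$ large enough to cover the transport mode as well, so that both loops use the same $\kappa$ and $h$.

The controller first brakes the actual system. It then chooses $t_b$ and transports the system by (\ref{reg}) toward the point $q_\ast(t_a)$. For fixed $\nu$, this point lies in a known bounded set that is independent of $t_b$. Hence $t_b$ can be chosen so large that $t_a$ follows the end of braking and $|z-q_\ast(t_a)|\le\nu$ from time $t_a$ on.

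At a sampling instant in $[t_a+2h,t_a+1]$, the controller switches to $\tau=\tau_\ast+\tau_c$, where $\tau_c$ is generated by (\ref{pid}) with $x=q-q_\ast$ and $z=0$. The torque remains smooth because $\tau_\ast=0$ on $[t_a,t_a+1]$. By Theorem 3(i) and (\ref{quiet}), both $\tau_c$ and the new $W_k$ are $O(\nu)$ at this instant, with constants independent of $\nu$.

For small $\nu$, Lemma 2 with $Z_k=0$ shows that $W_k$ and $N$ decay exponentially and that the subsequent increments satisfy $\sum_k|u_k|=O(\nu)$. Decreasing $\nu$ if necessary, we have $|u_k|\le\vartheta\alpha(h)$ and $|\tau_c|\le\vartheta b_0$. Together with (\ref{step}) and (\ref{nom}), this shows that $\tau$ is admissible. \done

\section{Conclusion}

In this paper, we have studied fully actuated Lagrangian systems with bounded inertia and potential energy whose torque limit exceeds the bound on gravity. For unknown models with known bounds, consensus under bounded delays and uniformly jointly connected switching topologies is achievable exactly when the limits on the torque derivatives satisfy the Denjoy--Carleman condition. Finitely many limits thus never prevent global regulation or consensus. Their cost, with at least two degrees of freedom, is a worst-case braking time of order $v^{\ell+1}$ and the loss of global robustness to persistent disturbances. The controllers establish solvability and are not tuned for performance: they let the system fall and settle before moving it slowly. Unbounded potentials, friction, measurement noise, a constant consensus gain, and the boundary case $b_0=\bar g$ remain to be studied.

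\end{document}
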